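# Beyond Pairs: Approximate Min-Cuts Between All Constant-Size Vertex Sets in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Gomory-Hu tree answers min-cut queries between two vertices of an undirected graph after almost-linear preprocessing. Under SETH, no such exact data structure exists for queries on three vertices. We show that arbitrarily good approximation removes this barrier for every constant number of vertices. Fix $r$ and $\epsilon>0$. Given an undirected graph with $m$ edges and polynomially bounded integer weights, our randomized algorithm assigns each vertex a label of polylogarithmic length, in $m^{1+o(1)}$ total time. For any disjoint sets $A,B$ with $|A|+|B|\le r$, their labels alone determine the $(A,B)$-mincut value within a factor $1\pm\epsilon$, in polylogarithmic time. A query may also delete, insert or reweight up to $r$ edges. The exponents of the logarithms depend on $r$ and $\epsilon$.**

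***Index Terms*—Gomory-Hu trees, Group cuts, Labeling schemes, Sensitivity oracles**

## I. Introduction

Throughout, $G=(V,E,w)$ is an undirected graph with $n$ vertices, $m\ge n$ edges, and positive integer weights at most $W=n^{O(1)}$. For disjoint $A,B\subseteq V$, let $\lambda(A,B)$ be the least weight of a cut with $A$ on one side and $B$ on the other. This is also the value of a maximum flow from $A$ to $B$.

When $A$ and $B$ are single vertices, one tree stores all these values [GH61]. Abboud, Li, Panigrahi and Saranurak [ALPS23] construct this tree in $m^{1+o(1)}$ time. They conclude that min-cut is an *easy* data structure problem: it admits almost-linear preprocessing and almost-constant query time.

This conclusion depends on the query being a pair. Suppose we ask for the flow from one source to two sinks, or for the flow between two vertices after a few links fail. The tree no longer contains the answer. Indeed, with unrestricted weights, queries on $r$ vertices can have $\Omega(n^{r-1})$ distinct answers [CKK16]. We prove that all these queries are nevertheless easy up to a factor $1\pm\epsilon$.

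**Theorem I.1.** *Fix an integer $r\ge2$ and $\epsilon\in(0,1)$. A Monte Carlo algorithm with running time $m^{1+o(1)}$ assigns every vertex of $G$ a label of $(\log n)^{O(r^2/\epsilon^2)}$ bits. With high probability, the labels answer all queries of the following form.*

- *The query gives disjoint nonempty sets $A,B$ with $|A|+|B|\le r$. It also gives at most $r$ vertex pairs, each with its old and new weight in $\{0,\dots,W\}$, where $0$ means that there is no edge.*
- *The answer is within a factor $1\pm\epsilon$ of $\lambda(A,B)$ in the modified graph. It is computed in $(\log n)^{O(r^3/\epsilon^2)}$ time from the query and the labels of the vertices it names.*

There is no restriction on the cut values, on the degrees, or on the structure of $G$.

**Corollary I.2.** *For fixed $r$ and $\epsilon$, there is a randomized data structure with $m^{1+o(1)}$ preprocessing time that returns, in polylogarithmic time, a $(1\pm\epsilon)$-approximate max-flow value between any two vertices after any $r$ edge failures. In particular, given $s$ and $t$, the $(s,t)$-max-flow values of all $m$ graphs $G-e$ can be approximated within $1\pm\epsilon$ in $m^{1+o(1)}$ total time.*

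Approximation is necessary as soon as $r=3$. The following is a short consequence of [KT18], proved in Section VI.

**Proposition I.3.** *Assume SETH and fix $\gamma>0$. No data structure with preprocessing time $O(m^{2-\gamma})$ answers exact queries $\lambda(\{a\},\{b,c\})$ in $O(m^{1-\gamma})$ time.*

Theorem I.1 has limitations. It returns values rather than cuts, and it does not replace the exact theorem for pairs, which it uses as a subroutine. Its hidden constants are enormous, and its $o(1)$ term decays very slowly.

### A. Related Work

Table I lists the standard ways to answer set queries. To our knowledge, no earlier structure for general weighted graphs combines accuracy $1\pm\epsilon$, almost-linear preprocessing and subpolynomial query time, even for $r=3$.

| Method | Query | Factor | Preprocessing | Query time |
|---|---|---|---|---|
| Gomory-Hu tree [ALPS23] | 2 vertices | exact | $m^{1+o(1)}$ | polylog |
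| Gomory-Hu tree | $r$ vertices | $r-1$ | $m^{1+o(1)}$ | polylog |
| Tree cut sparsifier [RST14] | $r$ vertices | polylog | $m^{1+o(1)}$ | polylog |
| One flow per query [CKL+22] | any | exact | none | $m^{1+o(1)}$ |
| Storing all answers | $r$ vertices | exact | $n^r m^{1+o(1)}$ | $O(1)$ |
| **Theorem I.1** | $r$ vertices, $r$ edge changes | $1\pm\epsilon$ | $m^{1+o(1)}$ | polylog |

TABLE I: Min-cut value queries, for fixed $r$ and $\epsilon$.

Short labels for pair queries are due to Katz, Katz, Korman and Peleg [KKKP04]. In unweighted graphs, exact oracles of quadratic size are known for all pairs under one edge failure [BP22], and for a fixed pair under two failures [BBP23]. Recent compact exact structures address edge insertions [BKP26] and queries involving two pairs [BPP26]. The exact max-flow values of all graphs $G-e$ can be found with $O(n)$ max-flow calls [AFLR19].

Fully dynamic algorithms allow arbitrarily many edge changes. Those of [JS21] handle only small cut values, and those of [GHK+26] lose at least a polylogarithmic factor. Vertex sparsifiers (see [CT24]) preserve cuts among terminals that are fixed in advance, whereas our terminals arrive with the query.

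## II. Technical Overview

*a) Notation.* We identify a cut with one of its sides. We write $w(X,Y)$ for the total weight between disjoint sets, and $\delta(X)=w(X,V\setminus X)$. The volume $\mathrm{vol}(X)$ is $|X|$ plus the number of edges incident to $X$.

A *pattern* on $Z\subseteq V$ is a map $\pi:Z\to\{0,1\}$. A cut *realizes* $\pi$ if its indicator function extends $\pi$. Let $\lambda(\pi)$ be the least value of a cut realizing $\pi$, where the cuts $\emptyset$ and $V$ are allowed. A subscript on $\lambda$ specifies the graph.

Hidden constants and polylogarithmic factors may depend on the fixed parameters, except that constants in displayed exponents of $\log n$ are absolute. We assume that $n$ is large in terms of these parameters. Otherwise each label can store the whole graph.

### A. The Plan

It suffices to estimate cut values up to a threshold $F$ with small additive error. A Gomory-Hu tree then lets us assume that all query vertices come from a set of *terminals* with pairwise connectivity $\Omega(F)$ (Section III).

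Consider two cuts of value $O(F)$. Their symmetric difference breaks into a constant number of well-connected pieces, called *blobs*, with very little weight between them. The two cuts can exchange any blob at almost no cost. So two terminals can influence each other only if some blob contains both.

In Part I (Section IV), we give each terminal a polylogarithmic set of *hubs*, such that every blob contains a common hub of all its terminals. Each hub has a *region* that nearly contains the blobs it serves. The main tool is a flow procedure that repeatedly doubles the flow leaving a growing set. We run it from many random sources at once and prove that its output splits into almost independent regions.

In Part II (Section V), we tabulate approximate values of the cheap patterns near each terminal. Each entry is obtained by re-optimizing an earlier cut inside a few regions. Once the sides of their common hubs are fixed, different query vertices contribute almost additively. A query therefore guesses these sides and combines table entries.

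*b) Origins of the ideas.* Lemma IV.2 plays the role that important separators and the anti-isolation lemma [Mar06], [PW18] play for cuts with few edges. Our cuts may have arbitrarily many edges. Repeated doubling of flow also appears in capacity releasing diffusion [WFH+17]. Our hubs are modeled on Thorup-Zwick bunches [TZ05], and their closure properties on weak reachability [KY03].

### B. Tools

**Fact II.1.** *For polynomially bounded integer weights and costs, each of the following can be computed in almost-linear time:*

1. *a maximum flow or a minimum-cost flow, deterministically [CKL+22], [vdBCK+23];*
2. *a Gomory-Hu tree, with high probability [ALPS23];*
3. *for a vertex set $T$, pairwise disjoint sets $P_z\ni z$, one for each $z\in T$, such that $P_z$ is a minimum cut between $z$ and $T\setminus\{z\}$ [LP20], [AKT21].*

When we need Gomory-Hu trees of many small graphs, we make one call on their disjoint union. The weight bound and the success probability then refer to $n$.

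**Fact II.2** ([Lov76], [Che77])**.** *For every vertex set $T$, there is a fractional packing of paths between distinct vertices of $T$ that respects the edge weights and has total value $\frac12\sum_{z\in T}\lambda(\{z\},T\setminus\{z\})$.*

**Fact II.3.** *Let $Z\ne\emptyset$ satisfy $\lambda(u,v)\ge\tau>0$ for all distinct $u,v\in Z$. For every integer $\alpha\ge1$, at most $(2|Z|)^{2\alpha}$ patterns $\pi$ on $Z$ have $\lambda(\pi)\le\alpha\tau$.*

*Proof.* The case $|Z|=1$ is trivial. Double all weights to obtain an Eulerian multigraph. Split off every vertex outside $Z$ while preserving pairwise connectivities [Lov76], [Mad78]. The resulting graph on $Z$ has minimum cut at least $2\tau$. Splitting off increases no cut, so each pattern counted is constant or defines a cut of value at most $2\alpha\tau$. By [KS96], there are at most $|Z|^{2\alpha}$ such bipartitions. This gives at most $2|Z|^{2\alpha}+2$ patterns. ∎

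**Fact II.4** (Exchange)**.** *Let $X,X'$ be cuts, let $D=X\triangle X'$, and let $Y\subseteq D$. Then $\delta(D)\le\delta(X)+\delta(X')$, and*
$$\delta(X\triangle Y)+\delta(X'\triangle Y)\le\delta(X)+\delta(X')+2w(Y,D\setminus Y).$$

*Proof.* An edge leaving $D$ is cut by exactly one of $X,X'$, which proves the first claim. Flipping $Y$ affects only edges leaving $Y$. Such an edge that also leaves $D$ is cut exactly once before the flip and exactly once after it. The remaining ones join $Y$ to $D\setminus Y$. ∎

## III. From General Queries to Well-Connected Terminals

### A. Reduction to Additive Error

**Theorem III.1.** *Fix an integer $k\ge2$. Given $G$ and a positive integer $F=n^{O(1)}$, labels of $(\log n)^{O(k^2)}$ bits can be computed in $m^{1+o(1)}$ time such that the following holds with high probability. For every pattern $\pi$ on $s\le k$ vertices, their labels give $\min\{\lambda(\pi),F\}$ within $\pm F/k$, in $(\log n)^{O(sk^2)}$ time.*

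*Proof of Theorem I.1.* Put $k=\lceil8(r+1)/\epsilon\rceil$. Let $\theta$ range over the powers of two from $1$ to the first one exceeding $4n^2W$. Let $G_\theta$ have weights $\min\{w,\theta\}$. Apply Theorem III.1 to each $G_\theta$ with $F=(r+1)\theta$, and concatenate the labels.

Consider a query with new weights $w'$ and true answer $\lambda'$. Let $Z$ be the set of at most $3r$ vertices it names. Truncating weights at $\theta$ does not change $\min\{\lambda',\theta\}$. Therefore
$$\min\{\lambda',\theta\}=\min\Big\{\theta,\ \min_\pi\big[\lambda_{G_\theta}(\pi)+\Delta(\pi)\big]\Big\}.$$
Here $\pi$ ranges over the patterns on $Z$ that are $1$ on $A$ and $0$ on $B$. The term $\Delta(\pi)$ sums $\min\{w',\theta\}-\min\{w,\theta\}$ over the changed pairs separated by $\pi$.

Since $\Delta(\pi)\ge-r\theta$, capping $\lambda_{G_\theta}(\pi)$ at $F$ does not change the right side. So the labels give a number $a_\theta$ within $\epsilon\theta/8$ of $\min\{\lambda',\theta\}$.

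Take the least $\theta$ with $a_\theta\le\theta/2$. The largest $\theta$ qualifies, so it exists. Then $\lambda'<\theta$. If $\theta=1$, return $0$, which is exact. Otherwise $a_{\theta/2}>\theta/4$, so $\lambda'\ge3\theta/16$. Return $a_\theta$, whose error is at most $\epsilon\theta/8\le\epsilon\lambda'$. ∎

Corollary I.2 follows by storing the labels together with a search tree of the edge weights.

### B. Reduction to One Connectivity Class

From now on, $\tau=F/(8k^2)$.

**Theorem III.2.** *Let $H$ be a contraction of $G$, and let $U\subseteq V(H)$ be a set of terminals with pairwise connectivity at least $\tau$. The terminals can be given labels of $(\log n)^{O(k^2)}$ bits in $\mathrm{vol}(V(H))\cdot n^{o(1)}$ time such that the following holds with high probability. For every pattern $\pi$ on $s\le k$ terminals, their labels give $\min\{\lambda_H(\pi),F\}$ within $\pm4s\tau$, in $(\log n)^{O(sk^2)}$ time.*

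*Proof of Theorem III.1.* Compute a Gomory-Hu tree and contract its edges of weight at least $\tau$. The nodes of the resulting tree are classes of pairwise $\tau$-connected vertices. Each remaining edge defines a cut of value below $\tau$.

Root this tree. For a class $U$, let $V_U$ be the set of vertices in its subtree, excluding its largest child subtree if it has one. Then $\delta(V_U)\le2\tau$, and every vertex lies in $O(\log n)$ sets $V_U$. Obtain $H_U$ from $G$ by contracting $V\setminus V_U$ to one vertex. These graphs have total size $O(m\log n)$. Apply Theorem III.2 to each pair $(H_U,U)$, and add the name of the class to each label.

Suppose $\pi$ meets the classes $U_1,\dots,U_c$, with restrictions $\pi_1,\dots,\pi_c$. Removing $c-1$ suitable tree edges partitions $V$ into sets $V_i\supseteq U_i$, with total weight at most $k\tau$ between them.

If $X_i$ is optimal for $\pi_i$, then $\bigcup_i(X_i\cap V_i)$ realizes $\pi$. If $X$ is optimal for $\pi$, then $X\cap V_i$ realizes $\pi_i$. Hence
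$$\Big|\lambda_G(\pi)-\sum_i\lambda_G(\pi_i)\Big|\le2k\tau.$$
Intersecting a cut with $V_{U_i}$ shows that $0\le\lambda_{H_{U_i}}(\pi_i)-\lambda_G(\pi_i)\le2\tau$.

We add the estimates for the $c$ classes and cap the sum at $F$. The total error is at most $2k\tau+2k\tau+4k\tau=F/k$. ∎

Sections IV and V prove Theorem III.2. All cuts there are in $H$, and $V$ denotes $V(H)$. We use the parameters
$$L=\big\lceil\sqrt{\log\log\log n}\,\big\rceil,\qquad \beta=10F,\qquad \eta=\frac{\tau}{120k^2L},\qquad \zeta=\frac{\eta\beta}{\tau},\qquad \xi=3L\zeta=2\tau.$$
Note that $\beta/\tau=O(1)$, $\beta/\eta=O(L)$ and $2k\xi\le F$. The choice of $L$ also gives
$$2^{2^{O(L)}}=O(\log n).\tag{1}$$

## IV. Part I: Regions and Hubs

### A. Blobs

A *blob* is a set $Y\subseteq V$ that contains a terminal, has $\delta(Y)\le\beta$, and satisfies $\lambda_{H[Y]}(u,v)\ge\eta$ for all distinct terminals $u,v\in Y$.

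**Lemma IV.1.** *Let $D$ contain a terminal and have $\delta(D)\le5F$. Then $D$ can be partitioned into at most $\beta/\tau$ blobs, with total weight at most $\zeta$ between different blobs.*

*Proof.* Start with the single part $D$. While some part has an internal cut of weight below $\eta$ that separates two of its terminals, split it along that cut. Suppose we end with $p$ parts. The weight between them is at most $p\eta$.

If $p=1$, then $D$ is a blob. Otherwise every part separates two terminals, so its boundary is at least $\tau$. Summing over the parts and using $\eta\le\tau/4$ gives
$$p\tau\le\delta(D)+2p\eta\le5F+p\tau/2.$$
Thus $p\le\beta/\tau$ and $p\eta\le\zeta$. Every part has boundary at most $5F+p\tau/2\le\beta$. ∎

### B. Spreading by Doubling Flows

The next lemma constructs one chain of sets such that *every* set of small boundary that avoids the sinks is cut cheaply by some member of the chain.

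**Lemma IV.2** (Spreading)**.** *Let $T,S\subseteq V$ be disjoint and nonempty, and let $d\ge1$ be an integer. One max-flow and $d$ min-cost flow computations yield sets $T\subseteq R_0\subseteq\dots\subseteq R_d\subseteq V\setminus S$ such that $\delta(R_d)\le2^d\lambda(T,S)$ and*
$$\sum_{j=0}^{d-1}w(Y\cap R_j,\,Y\setminus R_j)\le2\delta(Y)\qquad\text{for every }Y\subseteq V\setminus S.$$

*Proof.* Contract $S$ to a single sink and merge parallel edges. Flows are antisymmetric functions on arcs. Along with $R_j$, we maintain supplies $b_j$ on $V\setminus R_j$ with three properties:

1. $b_j(v)\ge w(R_j,\{v\})$ for every $v\notin R_j$.
2. The total supply, including that at the sink, is $2^j\lambda(T,S)$.
3. The supplies can be routed to the sink in $H-R_j$ within the capacities $w$.

Let $R_0$ be the $T$-side of a minimum $(T,S)$-cut, and put $b_0(v)=w(R_0,\{v\})$. A maximum flow certifies the three properties.

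*The step.* By property 3, the supplies $2b_j$ can be routed in $H-R_j$ within capacities $2w$. Among these routings, let $f$ minimize the *overload* $\sum_e\max\{|f(e)|-w(e),0\}$. This is a min-cost flow problem, with one free copy and one unit-cost copy of each edge.

Call an arc $(u,v)$ *slack* if $f(u,v)<w(uv)$. Let $C$ be the set of vertices of $H-R_j$ that cannot reach the sink along slack arcs. Every arc of $H-R_j$ leaving $C$ has $f\ge w$.

We claim that every arc $(u,v)$ with $f(u,v)>w(uv)$ has $u\in C$. Decompose $f$ into cycles and paths ending at the sink. If the arc lies on a cycle, cancelling a little of that cycle lowers the overload, which is impossible. So there is a flow-carrying path from $u$ to the sink that starts with this arc. If $u\notin C$, move a small amount of flow from this path to a slack path from $u$ to the sink. No edge gains overload, and $uv$ loses some. This contradiction proves the claim.

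Set $R_{j+1}=R_j\cup C$ and $b_{j+1}(v)=2b_j(v)+\sum_{u\in C}f(u,v)$. Property 1 holds because arcs leaving $C$ have $f\ge w$. Property 2 follows from conservation on $C$. By the claim, the restriction of $f$ to $H-R_{j+1}$ certifies property 3. Properties 1 and 2 give the bound on $\delta(R_d)$.

*The inequality.* Fix $Y\subseteq V\setminus S$. Let $x_j=b_j(Y\setminus R_j)$, and let $y_j$ be the weight of the edges of $H-R_j$ that leave $Y$. Properties 1 and 3 give
$$w(Y\cap R_j,Y\setminus R_j)\le x_j\le y_j.$$
In step $j$, the supply $2b_j(Y\cap C)$ flows out of $Y\cap C$. At most $2(y_j-y_{j+1})$ of it uses edges leaving $Y$, because those edges are absent from $H-R_{j+1}$. The rest enters $Y\setminus R_{j+1}$. Flow from $C\setminus Y$ into $Y\setminus R_{j+1}$ is nonnegative. Therefore
$$x_{j+1}\ge2x_j-2(y_j-y_{j+1}).$$
Summing over $j<d$ gives $\sum_{j<d}x_j\le x_d-x_0+2(y_0-y_d)\le2y_0\le2\delta(Y)$. ∎

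### C. Random Levels

Let $S_0=U$. Obtain $S_{\ell+1}$ by keeping each element of $S_\ell$ independently with probability $1/2$. The *level* $\mathrm{lev}(u)$ of a terminal is the largest $\ell$ with $u\in S_\ell$. With high probability $S_h=\emptyset$, where $h=\Theta(\log n)$.

**Lemma IV.3.** *With high probability, for all $\ell'\le\ell<h$ and every $R\subseteq V\setminus S_{\ell+1}$,*
$$|R\cap S_{\ell'}|=O\big(2^{\ell-\ell'}(1+\delta(R)/\tau)\log n\big).$$

*Proof.* Condition on $S_{\ell'}$ and fix an integer $\alpha\in[1,n]$. By Fact II.3, the sets with $\delta(R)\le\alpha\tau$ have at most $(2n)^{2\alpha}$ different intersections with $S_{\ell'}$. An intersection of size $p$ misses $S_{\ell+1}$ with probability at most $\exp(-p\,2^{\ell'-\ell-1})$. Take a union bound over these intersections and over $\alpha,\ell,\ell'$. For $\delta(R)>n\tau$, the claim is trivial. ∎

We fix levels for which these events hold.

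### D. Computing All Regions Together

A terminal $z$ of level $\ell$ is a *center* if $S_{\ell+1}=\emptyset$ or $\lambda(\{z\},S_{\ell+1})\le\beta$. A terminal of highest level in a blob is always a center, because the blob separates it from $S_{\ell+1}$. Put $d=\lceil8\beta/\eta\rceil=O(L)$ and $\kappa=2^{d+3}\beta$.

**Lemma IV.4** (Regions)**.** *In $\mathrm{vol}(V)\cdot n^{o(1)}$ time, we can compute with high probability a set $P_z\ni z$ for every center $z$ such that:*

1. *$P_z\cap S_{\mathrm{lev}(z)+1}=\emptyset$ and $\delta(P_z)\le\kappa$.*
2. *Every vertex lies in $O(\log^7n)$ of these sets.*
3. *Whenever $z$ is a terminal of highest level in a blob $Y$, there is a set $Y'$ with $Y\cap U\subseteq Y'\subseteq Y\cap P_z$ and $w(Y',Y\setminus Y')\le\eta/2$.*

*Proof.* We treat each level $\ell$ separately and write $S=S_{\ell+1}$. If $S=\emptyset$, Lemma IV.3 with $R=V$ shows that there are $O(\log n)$ centers of level $\ell$. Give each of them the region $V$.

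Otherwise, contract $S$ and compute a Gomory-Hu tree rooted at $S$. Call the maximal subtrees whose parent edge has weight at most $\beta$ *cells*. Cells are disjoint, avoid $S$, and have boundary at most $\beta$. The centers of level $\ell$ are exactly the terminals of that level that lie in cells.

By Lemma IV.3, a cell contains $O(\log n)$ such centers. Divide the centers into $O(\log n)$ groups, each with at most one center per cell. Process each group in rounds.

*One round.* Put each unfinished center of the group into $T$ independently with probability $q=\log^{-4}n$. If $T\neq\emptyset$, apply Lemma IV.2 to $T,S,d$, and let $R=R_d$. The cells show that $\lambda(T,S)\le\beta|T|$, so $\delta(R)\le2^d\beta|T|$.

Apply Fact II.1(3) to $T$ in the induced graph $H[R]$. This gives disjoint sets $P_z\subseteq R$ with
$$\iota_z:=w(P_z,R\setminus P_z)=\lambda_{H[R]}(\{z\},T\setminus\{z\}).$$
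If $|T|=1$, take $P_z=R$. Declare $z$ finished, with region $P_z$, if $\iota_z\le\eta/4$ and $w(P_z,V\setminus R)\le2^{d+2}\beta$.

*Finished centers have valid regions.* Property 1 is immediate. For property 3, the blob $Y$ avoids $S$. By Lemma IV.2, some $j<d$ has $w(Y\cap R_j,Y\setminus R_j)\le2\beta/d\le\eta/4$. Put $Y'=Y\cap R_j\cap P_z$. Then $z\in Y'$ and
$$w(Y',Y\setminus Y')\le\eta/4+\iota_z\le\eta/2.$$
Since $Y$ is a blob, all its terminals lie in $Y'$.

*In expectation, most of $T$ finishes.* For the analysis only, split $T$ into $T_1,T_2$ by independent fair coins. Each path in Fact II.2, applied in $H[R]$, joins $T_1$ to $T_2$ with probability $1/2$. Hence
$$\mathbb E\sum_{z\in T}\iota_z\le4\,\mathbb E\,\lambda_{H[R]}(T_1,T_2).\tag{2}$$
The cut value on the right is $0$ if $T_1=\emptyset$, and we then put $R'=\emptyset$. Otherwise, let $R'_0\subseteq\dots\subseteq R'_{d'}=R'$ be given by Lemma IV.2 for $T_1$, $S$ and $d'=\lceil2^{d+10}\beta/\eta\rceil$. Break ties so that this chain depends only on $T_1$.

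Taking $Y=R$ in that lemma gives an index $j$ with
$$w(R\cap R'_j,R\setminus R'_j)\le2\delta(R)/d'\le\eta|T|/512.$$
Remove from $R\cap R'_j$ the cells of all centers in $T_2\cap R'$. The resulting set contains $T_1$ and avoids $T_2$. Thus
$$\lambda_{H[R]}(T_1,T_2)\le\eta|T|/512+\beta\,|T_2\cap R'|.\tag{3}$$

We have $\delta(R')\le2^{d'}\beta|T_1|$, and $2^{d'}=O(\log n)$ by (1). Lemma IV.3 then gives $|R'\cap S_\ell|=O(|T_1|\log^2n)$. Conditioned on $T_1$, each other center belongs to $T_2$ with probability at most $q$. So the last term of (3) has expectation $O(\beta/\log^2n)\,\mathbb E|T|$, which is at most $\eta\,\mathbb E|T|/512$.

Now (2) gives $\mathbb E\sum_z\iota_z\le\eta\,\mathbb E|T|/64$. In expectation, at most $\mathbb E|T|/16$ centers fail the first test. The sets $P_z$ are disjoint, so at most $|T|/4$ fail the second.

Each round therefore multiplies the expected number of unfinished centers by at most $1-q/2$. With high probability, $O(\log^5n)$ rounds finish the group. Over all levels and groups there are $O(\log^7n)$ rounds, and the regions of one round are disjoint. This proves property 2. The time bound follows from Fact II.1. ∎

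### E. Hubs

The *hub set* $\Gamma(v)$ of a terminal $v$ consists of $v$ itself and all other centers $z$ with $v\in P_z$ and $\lambda_{H[P_z]}(z,v)\ge\eta/2$. We compute all hub sets from Gomory-Hu trees of the graphs $H[P_z]$, whose total size is $O(\mathrm{vol}(V)\log^7n)$. Write $\Gamma(Z)=\bigcup_{v\in Z}\Gamma(v)$, and let $\Gamma^i$ be the $i$-fold iterate, with $\Gamma^0(v)=\{v\}$.

**Lemma IV.5.** *If $z$ is a terminal of highest level in a blob $Y$, then $z\in\Gamma(v)$ for every terminal $v\in Y$.*

*Proof.* Assume $v\neq z$, and take $Y'\subseteq P_z$ from Lemma IV.4. A $(z,v)$-cut in $H[Y']$ has value at least $\eta$ when regarded as a cut in $H[Y]$. At most $\eta/2$ of that weight goes to $Y\setminus Y'$. So $\lambda_{H[P_z]}(z,v)\ge\lambda_{H[Y']}(z,v)\ge\eta/2$. ∎

We also need iterated hub sets to be small. Say that a terminal $x$ is *$j$-close* to a terminal $u$ if $x=u$, or if some set $Y\subseteq V\setminus S_{\mathrm{lev}(x)+1}$ contains both and satisfies $\delta(Y)\le j\kappa$ and $\lambda_{H[Y]}(u,x)\ge\eta/2$. This forces $\mathrm{lev}(u)\le\mathrm{lev}(x)$.

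**Lemma IV.6.** *Closeness has the following properties.*

1. *Every element of $\Gamma(u)$ is $1$-close to $u$.*
2. *If $x$ is $j$-close to $u$ and $x'$ is $j'$-close to $x$, then $x'$ is $(j+j')$-close to $u$.*
3. *If $x,x'$ are $j$-close to $u$ and $\mathrm{lev}(x)\le\mathrm{lev}(x')$, then $x'$ is $2j$-close to $x$.*
4. *Let $j=2^{O(L)}$. Then $O(\log^3n)$ terminals are $j$-close to any given terminal. Also, for $\ell'\le\mathrm{lev}(x)$, a terminal $x$ is $j$-close to $O(2^{\mathrm{lev}(x)-\ell'}\log^2n)$ elements of $S_{\ell'}$.*

*Proof.* The regions witness property 1. For properties 2 and 3, take the union of the two witnessing sets. It avoids $S_{\mathrm{lev}(x')+1}$, its boundary is at most the sum of their boundaries, and $(\eta/2)$-connectivity inside it is transitive. Cases in which two of the terminals coincide need at most one witnessing set.

For property 4, fix a terminal $v$ and a level $\ell$. Let $N$ be the set of terminals that are $(\eta/2)$-connected to $v$ inside some $Y\subseteq V\setminus S_{\ell+1}$ with $\delta(Y)\le j\kappa$. We claim that $N$ lies in a set that avoids $S_{\ell+1}$ and has boundary $O(\tau\log n)$.

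This is trivial if $N$ or $S_{\ell+1}$ is empty. Otherwise $\lambda(\{v\},S_{\ell+1})\le j\kappa$. Apply Lemma IV.2 to $\{v\}$ and $S_{\ell+1}$ with depth $d''=\lceil5j\kappa/\eta\rceil=2^{O(L)}$. Inside each such $Y$, some member of the chain separates $v$ from $Y\setminus R_{d''}$ at cost below $\eta/2$. Hence $N\subseteq R_{d''}$. By (1), $\delta(R_{d''})\le2^{d''}j\kappa=O(\tau\log n)$, proving the claim.

Lemma IV.3 now gives $|N\cap S_{\ell'}|=O(2^{\ell-\ell'}\log^2n)$. For the first bound, take $\ell'=\ell$ and sum over $\ell$. For the second, take $v=x$ and $\ell=\mathrm{lev}(x)$. ∎

## V. Part II: Tables and Queries

### A. Computing the Tables

**Lemma V.1** (Tables)**.** *In $\mathrm{vol}(V)\cdot n^{o(1)}$ total time, we can compute for every terminal $v$ a list of $(\log n)^{O(k^2)}$ cuts, each recorded by its value and its pattern on $\Gamma^k(v)$. Every pattern $\pi$ on $\Gamma^k(v)$ with $\lambda(\pi)\le2F$ is realized by a listed cut of value at most $\lambda(\pi)+\xi$.*

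*Proof.* Group the levels into $L$ stages. Put $g=\lceil h/L\rceil$ and $U_i=S_{ig}$. Then $U_0=U$, $U_L=\emptyset$ and $2^g=n^{o(1)}$.

*Tasks.* A task at stage $i<L$ consists of a terminal $u\in U_i$ and a set of terminals $Z_i(u)$. At stage $0$, every terminal has a task, with $Z_0(u)=\Gamma^k(u)$. For a task at stage $i$, define
$$N_i(u)=\Gamma(Z_i(u))\cap U_{i+1},\qquad M_i(u)=\bigcup\big\{P_z:\ z\in\Gamma(Z_i(u))\setminus U_{i+1}\text{ is a center}\big\}.$$
If $N_i(u)\neq\emptyset$, choose an element of lowest level in it as the *parent* of the task. Each parent $u'$ receives a task at stage $i+1$. Its set $Z_{i+1}(u')$ is the union of $N_i(u)$ over all stage-$i$ tasks with parent $u'$.

Put $j_0=k$ and $j_{i+1}=2(j_i+1)$, so that $j_i=2^{O(L)}$. By Lemma IV.6(1–3) and induction, every element of $Z_i(u)$ is $j_i$-close to $u$, and every element of $\Gamma(Z_i(u))$ is $(j_i+1)$-close to $u$.

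Lemma IV.6(4) therefore gives $|Z_i(u)|=O(\log^3n)$. It also shows that each region is used in $O(2^g\log^2n)$ of the unions $M_i(u)$ at stage $i$. With Lemma IV.4(2), this yields
$$\sum_u\mathrm{vol}(M_i(u))\le\mathrm{vol}(V)\cdot n^{o(1)}.\tag{4}$$

*Algorithm.* Process the stages from $L-1$ down to $0$. Consider a task, and write $Z=Z_i(u)$ and $M=M_i(u)$. Its *base cuts* are the cuts listed for its parent's task. If it has no parent, its only base cut is $\emptyset$.

For each base cut $X'$ and each pattern on $Z$, find a cheapest cut that realizes the pattern and agrees with $X'$ outside $M$, provided that such a cut of value at most $3F$ exists. For each pattern, list the cheapest cut found over all base cuts.

To enumerate these patterns, fix the sides of the vertices of $Z\cap M$ one at a time. Abandon a partial pattern when its best value exceeds $3F$. By Fact II.3, only $(\log n)^{O(k^2)}$ partial patterns survive at each step, and the final list obeys the same bound.

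Each test is one max-flow on the edges incident to $M$, after contracting the two sides of $X'$ outside $M$. The contribution of all other edges is obtained from the known value $\delta(X')$. We store a cut as a pointer to its base cut together with the set of flipped vertices. A membership test then takes $O(L\log n)$ time. The time bound follows from (4).

*Correctness.* We show by downward induction that every pattern $\pi$ on $Z$ with $\lambda(\pi)\le2F$ is realized by a listed cut of value at most $\lambda(\pi)+3\zeta(L-i)$.

Let $X$ be optimal for $\pi$. Let $Z'$ be the set of the parent's task, or $\emptyset$ if there is no parent. In both cases $N_i(u)\subseteq Z'$. Let $\pi'$ be the pattern of $X$ on $Z'$, so that $\lambda(\pi')\le2F$. By induction, or trivially if there is no parent, some base cut $X'$ realizes $\pi'$ and satisfies
$$\delta(X')\le\lambda(\pi')+3\zeta(L-i-1)\le3F.$$

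The set $D=X\triangle X'$ avoids $Z'$ and has $\delta(D)\le5F$. If it contains a terminal, partition it into blobs by Lemma IV.1. Let $Y$ be a blob that meets $Z$, and let $z$ be a terminal of highest level in $Y$. By Lemma IV.5, $z\in\Gamma(Z)$. Since $z\notin Z'$, it follows that $z\notin U_{i+1}$. Therefore $P_z\subseteq M$.

Let $Y^*$ be the union of the sets $Y'$ from Lemma IV.4(3), over all blobs that meet $Z$. If there are none, $Y^*=\emptyset$. Then $Z\cap D\subseteq Y^*\subseteq D\cap M$, and
$$w(Y^*,D\setminus Y^*)\le\zeta+\frac\beta\tau\cdot\frac\eta2=\frac{3\zeta}2.$$

The cut $X'\triangle Y^*$ realizes $\pi$ and agrees with $X'$ outside $M$. The cut $X\triangle Y^*$ realizes $\pi'$, so its value is at least $\lambda(\pi')$. Fact II.4 gives
$$\delta(X'\triangle Y^*)\le\delta(X)+\delta(X')-\lambda(\pi')+3\zeta\le\lambda(\pi)+3\zeta(L-i).$$
This is at most $3F$, so the algorithm lists a cut that is at least as good. At stage $0$, the error is $3L\zeta=\xi$. ∎

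The *label* of a terminal $v$ consists of its list and the sets $\Gamma(x)$ for all $x\in\Gamma^k(v)$. It has $(\log n)^{O(k^2)}$ bits.

For a pattern $\rho$ on a subset of $\Gamma^k(v)$, let $t_v(\rho)$ be the least value of a listed cut realizing $\rho$, or $\infty$ if there is none. Restricting $\rho$ cannot increase $t_v$. Extending $\rho$ to $\Gamma^k(v)$ by an optimal cut shows that
$$t_v(\rho)\ge\lambda(\rho),\qquad\text{and}\qquad t_v(\rho)\le\lambda(\rho)+\xi\ \text{ if }\lambda(\rho)\le2F.\tag{5}$$

### B. Additivity Given the Common Hubs

**Lemma V.2.** *Let $P,Q\subseteq U$ and $J=\Gamma(P)\cap\Gamma(Q)$. Let $\pi$ be a pattern on $P\cup Q\cup J$. If either of the quantities*
$$\lambda(\pi)+\lambda(\pi|_J)\qquad\text{and}\qquad\lambda(\pi|_{P\cup J})+\lambda(\pi|_{Q\cup J})$$
*is at most $5F$, then they differ by at most $2\zeta\le\xi$.*

*Proof.* Let $X$ and $X'$ be optimal cuts for the first and second terms of the smaller quantity. They agree on $J$. So $D=X\triangle X'$ avoids $J$ and has $\delta(D)\le5F$.

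If $D$ contains a terminal, partition it by Lemma IV.1. No blob meets both $P$ and $Q$, since by Lemma IV.5 it would contain a vertex of $J$. Let $Y$ be the union of the blobs that meet $P$, which may be empty. Then $P\cap D\subseteq Y$, the set $Y$ avoids $Q\cup J$, and $w(Y,D\setminus Y)\le\zeta$.

If $X,X'$ realize $\pi$ and $\pi|_J$, then $X'\triangle Y$ and $X\triangle Y$ realize $\pi|_{P\cup J}$ and $\pi|_{Q\cup J}$. If $X,X'$ realize $\pi|_{P\cup J}$ and $\pi|_{Q\cup J}$, then $X'\triangle Y$ and $X\triangle Y$ realize $\pi$ and $\pi|_J$. In both cases, Fact II.4 bounds the larger quantity by the smaller plus $2\zeta$. ∎

### C. Answering a Query

Let the query terminals be $v_1,\dots,v_s$, with $s\le k$. We eliminate them one at a time. Put $A_1=\{v_1,\dots,v_s\}$, and for $i<s$ define
$$B_i=A_i\cap\Gamma^{i-1}(v_i),\qquad Q_i=A_i\setminus B_i,\qquad J_i=\Gamma(B_i)\cap\Gamma(Q_i),\qquad A_{i+1}=Q_i\cup J_i.$$
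Since $A_{i+1}\subseteq\Gamma(Q_i)$, induction gives $A_i\subseteq\bigcup_{j\ge i}\Gamma^{i-1}(v_j)$. In particular, $A_s\subseteq\Gamma^k(v_s)$. Also $B_i\cup J_i\subseteq\Gamma^k(v_i)$. All these sets can be computed from the labels.

For a pattern $\pi$ on $A_s$, put $E_s(\pi)=t_{v_s}(\pi)$. For $i<s$ and a pattern $\pi$ on $A_i$, put
$$E_i(\pi)=\min_\rho\Big[t_{v_i}(\rho)-t_{v_i}(\rho|_{J_i})+E_{i+1}\big((\pi\cup\rho)|_{A_{i+1}}\big)\Big].$$
Here $\rho$ ranges over the patterns on $B_i\cup J_i$ that agree with $\pi$ on their common domain and have $t_{v_i}(\rho)\le2F$. An empty minimum is $\infty$.

The answer to a query $\pi$ is $\min\{E_1(\pi),F\}$. Every candidate $\rho$ is the restriction of a listed pattern, so the recursion takes $(\log n)^{O(sk^2)}$ time.

**Lemma V.3.** *Let $e_i=2(s-i+1)\xi$, so that $e_i\le F$. For every pattern $\pi$ on $A_i$:*

1. *If $\lambda(\pi)\le F$, then $E_i(\pi)\le\lambda(\pi)+e_i$.*
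2. *If $E_i(\pi)\le F$, then $\lambda(\pi)\le E_i(\pi)+e_i$.*

*Proof.* For $i=s$, both claims follow from (5). Let $i<s$, and assume them for $i+1$. Write $t=t_{v_i}$ and $J=J_i$. Once $\rho$ is chosen, write $\pi'=(\pi\cup\rho)|_{A_{i+1}}$.

For the first claim, let $\rho$ be the pattern of an optimal cut for $\pi$. Then $\lambda(\pi\cup\rho)=\lambda(\pi)$, and each of $\lambda(\rho)$, $\lambda(\rho|_J)$ and $\lambda(\pi')$ is at most $F$. By (5), $\rho$ is a candidate. Using (5), induction, and then Lemma V.2 for $B_i,Q_i$, we get
$$E_i(\pi)\le\lambda(\rho)+\xi-\lambda(\rho|_J)+\lambda(\pi')+e_{i+1}\le\lambda(\pi)+2\xi+e_{i+1}.$$

For the second claim, let $\rho$ attain the minimum. Since $t(\rho)\ge t(\rho|_J)$, we have $E_{i+1}(\pi')\le F$. By induction, $\lambda(\pi')\le E_{i+1}(\pi')+e_{i+1}\le2F$. Also $\lambda(\rho|_J)\le\lambda(\rho)\le t(\rho)\le2F$. So Lemma V.2 applies, and together with (5) it gives
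$$\lambda(\pi)\le\lambda(\pi\cup\rho)\le\lambda(\rho)-\lambda(\rho|_J)+\lambda(\pi')+\xi\le E_i(\pi)+2\xi+e_{i+1}.$$
Since $2\xi+e_{i+1}=e_i$, both claims follow. ∎

By Lemma V.3, the answer differs from $\min\{\lambda(\pi),F\}$ by at most $e_1=4s\tau$. The random events used in the construction do not depend on the query, so the guarantee holds for all queries at once. This proves Theorem III.2, and with it Theorem I.1. ∎

## VI. Exact Queries on Three Vertices Are Hard

*Proof of Proposition I.3.* We use a standard conversion of directed cuts into undirected cuts (compare [PR75]). Let $D$ be a weighted digraph with source $s$. Let $b(u)$ be the outgoing weight at $u$ minus the incoming weight, and put $I=\sum_u\max\{-b(u),0\}$.

Form $G$ by forgetting directions and adding a vertex $t$. If $b(u)>0$, join $u$ to $t$ with weight $b(u)$. If $b(u)<0$ and $u\ne s$, join $u$ to $s$ with weight $-b(u)$.

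Consider a cut $X$ with $s\in X$ and $t\notin X$. The original edges contribute $\mathrm{out}(X)+\mathrm{in}(X)$. The new edges contribute $b(X)+I=\mathrm{out}(X)-\mathrm{in}(X)+I$. Hence
$$\lambda_G(\{s\},\{v,t\})=2\lambda_D(s,v)+I.$$
So $n-1$ exact queries solve single-source max-flow in $D$. Under SETH, that problem needs $n^{2-o(1)}$ time on sparse digraphs with polynomially bounded capacities [KT18]. ∎

## VII. Future Work

Three questions remain open.

First, can the dependence on $r$ be made polynomial for fixed $\epsilon$? Together with periodic rebuilding, this would give fully dynamic $(1\pm\epsilon)$-approximate all-pairs max-flow in weighted graphs with polynomially sublinear update time.

Second, can the labels be used to report a near-minimum cut, or to estimate multicommodity flows among the query vertices?

Third, what is possible in directed graphs? The conversion in Section VI adds the total imbalance $I$ to every cut, so Theorem I.1 gives only an additive approximation there. Whether directed single-source max-flow can be approximated multiplicatively in almost-linear time is not settled by our methods.
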